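# Where Is the Plateau? Exact Limit Laws for Sieve Plateau Variance Estimators with Constant Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

> Suppose we estimate an asymptotic variance by truncating a sum of sample autocovariances at each of the lags $0,\dots,L$, fitting a monotone curve to the results, and reporting its plateau. This is the constant-lag Sieve Plateau estimator of Davies and van der Laan. We ask where the plateau falls and how high it lies. We find the limit law for stationary, weakly dependent influence functions with all moments and nonnegative covariances, when $L\to\infty$, $L/n\to0$, and truncation and plug-in errors are negligible. With the originally proposed weights, the error is asymptotically $\sqrt{L/n}$ times a strictly positive random variable, whose mean square is at most two thirds of that for the largest-lag estimator. The proof determines the exact law of the isotonic regression of Brownian motion on a bounded interval, for the weights $1$ and $t^{-3}$. With unit weight the fit is constant with probability $1/4$. Otherwise it consists of a flat piece, a Brownian bridge local time and another flat piece, with Dirichlet$(1/4,1/2,1/4)$ lengths. With weight $t^{-3}$ it is an explicit functional of a subordinator and a transformed beta variable.

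## 1 Introduction

To set the scene, suppose we observe a stationary series whose dependence is known to end at lag $\tau_0$. Summing sample autocovariances up to that lag estimates the asymptotic variance $\sigma_0^2$ of the standardized mean with an error of order $1/\sqrt n$. If we know only a generous upper bound $L$ and sum up to $L$, the error has order $\sqrt{L/n}$. Davies and van der Laan [2014] proposed a third option. Their Sieve Plateau (SP) estimator computes all the truncated sums, smooths them by weighted isotonic regression, and reads off the level at which the fitted curve flattens.

In this paper we ask which plateau this procedure finds. Beyond lag $\tau_0$ the truncated sums have almost the same expectation, but their errors accumulate like a random walk. The monotone fit therefore has many plateaus, all produced by noise. The theory of Davies and van der Laan assumes that the selected lag is eventually adequate, and its rate statement assumes neighborhoods of bounded size. It does not describe the selection. To do so we need the isotonic regression of a Brownian path on a bounded interval or, equivalently, the convex minorant of its integral.

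Isotonic regression of exchangeable noise is well understood (see Soloff et al. [2019]). For Brownian paths, the closest work concerns the Burgers equation and sticky particles. Sinai [1992] studied the contact set of the minorant, and Bertoin [1998] showed that on a half-line, with positive drift, the inverse of the fit has the increments of a subordinator. Winkel [2002] treated transient Markov paths on unbounded intervals. Isozaki [2006] and Valageas [2009] studied a half-line with one free end, the latter including its extreme cluster. Bertoin et al. [2001] studied the flux through the origin. Under time inversion this corresponds to the weight $t^{-3}$ on an unbounded range of lags, so the scale-invariant part of our description has a counterpart there. On a bounded interval, Majumdar et al. [2010] computed the law of the time at which integrated Brownian motion is extremal, which is the time at which the unweighted fit crosses the single level zero.

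We determine the law of the whole fit on a bounded interval, with unit weight and with weight $t^{-3}$. To our knowledge neither law was known. The second weight is the one the SP estimator uses in the limit, and time inversion turns it into unit weight. This lets us pass from one problem to the other by an explicit change of measure. For the estimator, the conclusion under the assumptions of section 2 is that the plateau lies above $\sigma_0^2$ with probability tending to one, at a distance of order $\sqrt{L/n}$.

Section 2 gives the estimation problem and section 3 the estimators. Section 4 states the limit theorem and the two exact laws. Section 5 specializes to a sample mean, and section 6 is a discussion. Proofs are in the appendices.

**Notation conventions.** $B$ is standard Brownian motion, $N$ is a standard normal variable, and $\chi^2_{3/2}$ is twice a gamma variable of shape $3/4$. The *knots* of a nondecreasing function are its points of increase. Its *plateaus* are its maximal intervals of constancy, which we also call blocks for a vector. Local time is normalized as an occupation density. Convergence in distribution is written $\Rightarrow$.

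## 2 Target Parameter

Let $D_i=D_i(\theta_0)$ be a strictly stationary, mean zero sequence of influence functions, with covariances $\gamma_k=\mathbb E D_0D_k$. The target is $\sigma_0^2=\sum_{k\in\mathbb Z}\gamma_k>0$. Given an estimator $\theta_n$ of $\theta_0$ and a deterministic upper bound $L=L_n$, define

$$\sigma_n^2(k)=\frac1n\sum_{|i-j|\le k}D_i(\theta_n)D_j(\theta_n),\qquad k=0,\dots,L. \tag{1}$$

We assume the following.

1. *Weak dependence.* All moments exist, and $\sum_{i_1,\dots,i_r}|\mathrm{cum}(D_0,D_{i_1},\dots,D_{i_r})|<\infty$ for every $r\ge1$.
2. *Positivity.* $\gamma_k\ge0$ for all $k$.
3. *A generous sieve.* $L\to\infty$, $L/n\to0$, and $\sqrt{n/L}\sum_{k>\epsilon L}\gamma_k\to0$ for every $\epsilon>0$.
4. *Negligible plug-in error.* Replacing $\theta_n$ by $\theta_0$ changes (1) by $o_P(\sqrt{L/n})$, uniformly in $k\le L$.

## 3 Sieve Plateau Estimators

We study the constant-lag sieve with a fixed upper bound, called "model-based" in section 5.2 of Davies and van der Laan [2014].

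1. Compute $\sigma_n^2(0),\dots,\sigma_n^2(L)$.
2. Fit a nondecreasing sequence by weighted least squares, using the weights of section 3.1.
3. Report one of three values.
   - The *step-based* estimator is the fitted value on the longest plateau.
   - The *sample-based* estimator is $\sigma_n^2(k)$ at the first lag of that plateau.
   - The *mode-based* estimator maximizes a Gaussian kernel density estimate of the fitted values, with the bandwidth $0.9\min(\mathrm{sd},\mathrm{IQR}/1.34)(L+1)^{-1/5}$ of Silverman [1986]. If this bandwidth is zero, we take the most frequent fitted value.

Ties may be broken arbitrarily.

### 3.1 Weights of the Variance Estimators

The proposed weight at lag $k$ is $1/v_n(k)$, where $v_n(k)$ is formula (3) of Davies and van der Laan [2014]. Put $\Omega_{ij}=[i-k,i]\cup[j-k,j]$. Then $n^2v_n(k)$ counts the quadruples $(i,j,i',j')$ with $|i-j|\le k$, $|i'-j'|\le k$ and $\Omega_{ij}\cap\Omega_{i'j'}\ne\emptyset$.

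For given differences $d=i-j$ and $d'=i'-j'$, the two sets meet in $2k+|d|+|d'|+1$ relative positions. Each configuration can be placed in $n-O(k)$ ways. Hence

$$v_n(k)=\frac{(2k+1)^3+2k(k+1)(2k+1)}{n}\,\{1+O(k/n)\}. \tag{2}$$

At lag $k=Lt$, the weights are therefore asymptotically proportional to $t^{-3}$.

## 4 Supporting Theory

Theorem 1 reduces the SP estimators to two Brownian fits, and Theorems 2 and 3 give the laws of these fits.

Let $\hat B$ be the unweighted isotonic regression of $B$ on $[0,1]$. Let $G_a$ be its isotonic regression on $[a,1]$ with weight $t^{-3}$, and put $G=\lim_{a\downarrow0}G_a$. We will show that this limit exists, and that $G$ and $\hat B$ each have a unique longest plateau almost surely. Denote the levels of these plateaus by $\Xi$ and $\Xi_0$, respectively.

**Theorem 1.** *Suppose assumptions 1–4 hold.*

*(a) With weights $1/v_n(k)$, each of the three SP estimators $\hat\sigma_n^2$ satisfies*

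$$\sqrt{\frac nL}\;\frac{\hat\sigma_n^2-\sigma_0^2}{2\sigma_0^2}\Rightarrow\Xi,\qquad\text{where}\quad P(\Xi>0)=1,\quad \mathbb E\,\Xi^2\le\frac23 .$$

*The first lag of the last plateau, divided by $L$, converges in distribution to the variable $S$ of Theorem 2.*

*(b) With equal weights, the step-based and mode-based estimators converge on the same scale to $\Xi_0$, and $\mathbb E\,\Xi_0=0$.*

On this scale the largest-lag estimator $\sigma_n^2(L)$ converges to $N$. Thus the proposed plateau search lowers the second moment of the limit law by at least one third, but leaves the rate unchanged.

**Theorem 2.** *Almost surely, $G$ is continuous and strictly positive on $(0,1]$, with $G(0+)=0$. Let $S$ have density*

$$p(s)=\frac{\sqrt3\,\Gamma(3/4)}{2\sqrt\pi\,\Gamma(1/4)}\;\frac{1+s}{\{s(1-s)(1+3s)\}^{3/4}},\qquad 0<s<1.$$

*Let $\xi$ be an independent driftless subordinator whose jumps exceed $y$ at rate $\{\pi\sinh(y/2)\}^{-1/2}$, and put $R_r=Se^{-\xi_r}$. Then, as processes in $t$,*

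$$G(t)\overset d=\int_0^\infty R_r^{1/2}\,I\{R_r\le t\}\,dr. \tag{3}$$

*In this representation the last plateau is $[S,1]$, and the others are the jump intervals of $R$. Moreover:*

1. *$9S(1-S)/(1+3S)$ has the Beta$(1/4,1/2)$ law, and $S$ has median $1/3$ and mean $4/9$.*
2. *$G(1)^2/S$ has the $\chi^2_{3/2}$ law and is independent of $S$. In particular, $\mathbb E\,G(1)^2=2/3$.*

For the unweighted fit, write $V=B(0)-\hat B(0)$ and $V'=\hat B(1)-B(1)$.

**Theorem 3.** *(a) $\hat B$ is constant with probability $1/4$. Given $B(1)=-y$, this probability is $1-e^{-3y^2/2}$ for $y>0$ and zero otherwise. On the event that $\hat B$ is constant, $(V,V')$ has subprobability density*

$$\frac{\sqrt3}{\pi}\,e^{-2(v^2-vv'+v'^2)}\,P(N^2<12vv'),\qquad v,v'>0. \tag{4}$$

*(b) Condition on $\hat B$ being nonconstant. Let $A$ and $A'$ be the lengths of its first and last plateaus, and let $M=1-A-A'$. Then*

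$$(A,M,A')\sim\mathrm{Dirichlet}\left(\tfrac14,\tfrac12,\tfrac14\right).$$

*Given these lengths, $4V^2/A$, $4V'^2/A'$ and $(\hat B(A+t)-\hat B(A):0\le t\le M)$ are independent. The first two have the $\chi^2_{3/2}$ law. The third is distributed as the local time at zero of a Brownian bridge of length $M$.*

By Lemma 1 below and Donsker's theorem, the isotonic regression of a nondegenerate centered random walk with finite variance has a single block with probability tending to $1/4$. For $n$ i.i.d. continuous observations that probability is $1/n$.

Appendix A proves a stability lemma. Appendices B, C and D then prove Theorems 3, 2 and 1, each using the one before.

## 5 Example: Variance of the Sample Mean of a Time Series

Let $O_i$ be stationary and $\tau_0$-dependent, with all moments and nonnegative covariances. Take $D_i=O_i-\mathbb EO_i$ and $D_i(\theta_n)=D_i-\bar D$, and let $L\to\infty$ with $L/n\to0$. Assumptions 1–3 are immediate.

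For assumption 4, let $c_{ik}=\#\{j\le n:|i-j|\le k\}$. Centering changes (1) by

$$-\frac{2\bar D}n\sum_ic_{ik}D_i+\frac{\bar D^2}n\sum_ic_{ik}.$$

The coefficients are unimodal in $i$ and at most $2L+1$, and the largest absolute partial sum of the $D_i$ is $O_P(\sqrt n)$. Summation by parts bounds the change by $O_P(L/n)$, uniformly in $k$.

Theorem 1(a) now gives $\sqrt n(\hat\sigma_n^2-\sigma_0^2)\to+\infty$ in probability, even for independent data. The oracle $\sigma_n^2(\tau_0)$ has error $O_P(1/\sqrt n)$.

The simulations of Davies and van der Laan found SP estimators close to the oracle, but their constant-lag sieve had $L=10$. Theorem 2 suggests that much longer sieves are needed before the limit is accurate. It gives $P(S\le0.01)\approx0.21$, and a sieve of ten lags cannot resolve a plateau that starts so early.

## 6 Discussion and Future Directions

In our setting the upper bound of the sieve acts as a bandwidth: it sets the order of the error however short the true dependence is. The proposed weights make that error asymptotically one-sided, in the direction of wider confidence intervals. Equal weights give a centered limit.

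Formula (3) determines the law of $\Xi$, but we have not found a closed form for its density. It does give the explicit comparison $G(1)I\{S<1/2\}\le\Xi\le G(1)$, where $P(S<1/2)\approx0.56$.

Our results do not cover sieves stopped by a data-dependent rule, or the time-varying lags of the "kitchen sink" sieve. In the latter case the ordered estimates need not form a random walk, and a different limit should be expected.

## APPENDIX A. Stability of Plateaus

Let $y$ be a continuous function on $[a,b]$ with a continuous positive weight $w$, or a vector on a grid with positive weights. For vectors, read integrals as sums. Write $\hat y$ for the fit, $\mathrm{Av}[s,r]$ for the weighted mean of $y$ on $[s,r]$, and $F_c(t)=\int_a^t(y-c)w$. We use three standard consequences of the convex minorant construction [Robertson et al., 1988, chapter 1].

**(F1)** $\hat y(t)=\max_{s\le t}\min_{r\ge t}\mathrm{Av}[s,r]$. Hence fitting preserves order and continuity, and $\min_{[t,b]}y\le\hat y(t)\le\max_{[a,t]}y$.

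**(F2)** $\hat y$ is the unique nondecreasing $m$ whose cumulative residual $\int_a^t(y-m)w$ is nonnegative and vanishes at $b$ and wherever $m$ increases. For a vector, the residual is thus nonnegative at the first point of each block and nonpositive at the last.

**(F3)** If $\hat y^\epsilon$ is fitted on $[\epsilon,b]$ alone, then $\hat y=\max\{\hat y^\epsilon,\hat y(\epsilon)\}$ there. Indeed, the set $\{\hat y\le c\}$ ends at the largest minimizer of $F_c$, which lies in $[\epsilon,b]$ when $c\ge\hat y(\epsilon)$.

**Lemma 1.** *Fix $[a,b]$ and $w$. Almost every Brownian path $y$ has the following property. Let $y_n$ be vectors on grids that become dense in $[a,b]$, with $\max|y_n-y|\to0$ and with weights converging weakly, after rescaling, to $w(t)dt$. Then $\hat y_n\to\hat y$ uniformly, and the knot sets converge in Hausdorff distance. If $\hat y$ is constant, so is $\hat y_n$ eventually. Finally, $y=\hat y$ at every knot of $\hat y$, and neither $a$ nor $b$ is a knot.*

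*Proof.* We first establish two almost sure properties.

By symmetry and Blumenthal's zero-one law, $\int_a^t\{y-y(a)\}w$ takes negative values. So $\hat y(a)<y(a)$, and by time reversal $\hat y(b)>y(b)$.

Next, no $F_c$ has three global minimizers. To see this, fix disjoint closed intervals $I_1<I_2<I_3$ with endpoints in $\mathbb Q\cup\{a,b\}$, and put $M_j(c)=\min_{I_j}F_c$. The function $M_1-M_2$ is strictly increasing, and its zero $c^*$ is determined by the path up to $\max I_2$. Condition on the path outside the gap between $I_2$ and $I_3$. Then $M_3(c^*)-M_2(c^*)$ is a constant plus the integral of $yw$ over the gap, which is a nondegenerate Gaussian variable. So it is nonzero almost surely. There are countably many triples.

Now the averages of $y_n$ converge to those of $y$ uniformly over all intervals. For short intervals this follows from uniform continuity, and for the others from weak convergence of the weights. By (F1), the fits converge uniformly. Hence each knot of $\hat y$ is a limit of knots of $\hat y_n$.

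Conversely, suppose knots of $\hat y_n$ accumulate at $t$. By (F2), $y(t)=\hat y(t)$ and the cumulative residual vanishes at $t$. The first property excludes $t\in\{a,b\}$. If $t$ were interior to a plateau of level $c$, then $t$ and both ends of that plateau would minimize $F_c$, contrary to the second property. So $t$ is a knot. □

## APPENDIX B. Proof of Theorem 3

**Step 1: constant fits.** We use the formula of McKean [1963], as reproduced in equation (4.3) of Jacob [2010]. For $v>0$, let $\zeta$ be the first positive zero of $X_t=vt+\int_0^tB$. Then $(\zeta,-\dot X_\zeta)$ has density

$$\frac{\sqrt3\,v'}{\pi t^2}\,e^{-2(v^2-vv'+v'^2)/t}\,P(N^2<12vv'/t),\qquad t,v'>0. \tag{5}$$

Put $U_t=-t^{-1}\int_0^tB$ and $W_t=-U_t-B(t)$, so that $\dot U_t=W_t/t$. Let $C_t$ be the event that the fit on $[0,t]$ is constant. By (F2), $C_t=\{U_t=\max_{r\le t}U_r\}$, and on $C_1$ we have $(V,V')=(U_1,W_1)$.

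Since $X_t=t(v-U_t)$, the time $\zeta$ is the first passage of $U$ at $v$, and $-\dot X_\zeta=W_\zeta$. Substituting $v=\max_{r\le t}U_r$ gives, path by path and for any measurable $g\ge0$,

$$\int_0^\infty g(\zeta,v,W_\zeta)\,dv=\int_0^\infty g(t,U_t,W_t)\,I(C_t)\,\frac{W_t}t\,dt.$$

Take expectations and compare with (5). This identifies the law of $(U_t,W_t)$ on $C_t$ for almost every $t$, and scaling gives (4).

The Gaussian factor in (4) is the unconditional density of $(U_1,W_1)$. The variables $y=U_1+W_1=-B(1)$ and $N'=\sqrt3(U_1-W_1)$ are independent standard normals, and $12U_1W_1=3y^2-N'^2$. For $y>0$ we obtain

$$P(C_1\mid y)=P(N^2+N'^2<3y^2)=1-e^{-3y^2/2}.$$

Integration gives $P(C_1)=1/4$, proving (a).

Let $\phi_t$ be the density of $B(t)$. On the nonconstant event, $B(t)$ therefore has density $\phi_t(x)$ for $x>0$ and $\phi_t(2x)$ for $x<0$. Let $\Theta$ be an independent exponential time of rate $q$. For $\mu\ge0$, $\alpha=\sqrt{2(q+\mu)}$ and $0\le\nu<\alpha$,

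$$\mathbb E\big[e^{-\mu\Theta+\nu B(\Theta)};C_\Theta^c\big]=\frac q\alpha\Big(\frac1{\alpha-\nu}+\frac1{2\alpha+\nu}\Big)=\frac{3q}{(\alpha-\nu)(2\alpha+\nu)}. \tag{6}$$

**Step 2: a walk whose blocks decouple.** We use exponential upward steps, a device familiar from work on integrated walks [Vysotsky, 2010]. Take time step $\delta$, increment density $(\lambda/2)e^{-\lambda|x|}$ with $\lambda=\sqrt{2/\delta}$, and $j$ points with probability $(1-z)z^{j-1}$, where $z=e^{-q\delta}$.

Call a vector *irreducible* if its fit is constant. For such a vector, let $v\ge0$ be its first value minus its mean, and $v'\ge0$ its mean minus its last value. By (F2), a path is specified up to a constant by a sequence of irreducible blocks, each given by its increments, and the positive gaps $d_i$ between successive block means.

The increment joining blocks $i$ and $i+1$ is $v_i'+d_i+v_{i+1}$. Replacing these increments by the $d_i$ has Jacobian one, and each of their densities factors as

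$$\tfrac12\,e^{-\lambda v_i'}\cdot\lambda e^{-\lambda d_i}\cdot e^{-\lambda v_{i+1}}.$$

Consequently, given that there are at least two blocks, the first block, the last block and the intervening sequence of gaps and blocks are independent. Reversing the order of increments preserves irreducibility and exchanges $v$ with $v'$. So the size and $v$ of the first block have the same joint law as the size and $v'$ of the last.

Each intervening block of size $k$ has total weight $z^k\beta_k$, where

$$\beta_k=\tfrac12\,\mathbb E\big[e^{-\lambda(v+v')};\ \text{a walk with $k$ points is irreducible}\big].$$

Close the block into a cycle by adding the increment $v+v'$. For almost every cycle, exactly one of its $k$ rotations has all partial sums of its centered values nonnegative. Thus $k\lambda\beta_k$ is the density at zero of a sum of $k$ increments. Fourier inversion gives

$$\sum_{k\ge1}\beta_kz^k=\frac1{2\pi}\int_{\mathbb R}\log\frac{1+x^2}{1-z+x^2}\,dx=1-\sqrt{1-z}.$$

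Let $\ell$ be the total rise of the fit. Let $T(x)$ be the total duration of intervening blocks at most $x$ above the first block. The factorization shows that $T$ is a compound Poisson process killed at $\ell$. Events arrive at rate $\lambda$, and each is a jump of size $k\delta$ with probability $z^k\beta_k$, or death with the remaining probability. Its Laplace exponent, including killing, is

$$\lambda\sqrt{1-e^{-(q+\mu)\delta}}\longrightarrow\sqrt{2(q+\mu)}\qquad(\delta\to0). \tag{7}$$

**Step 3: passage to the limit.** By Donsker's theorem and Skorokhod representation, we may let these walks converge almost surely to $B$ on $[0,\Theta]$. Lemma 1 gives convergence of the fits, of the indicator of being nonconstant, and of the first and last plateau lengths. Define $A,V,A',V'$ relative to $[0,\Theta]$.

Given $C_\Theta^c$, the three objects $(A,V)$, $(A',V')$ and $(\ell,T|_{[0,\ell]})$ are therefore independent, and the first two have the same law. By (7), the third has law

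$$\sqrt{2q}\,e^{-qT(\ell)}\,d\ell\,Q(dT),$$

where $Q$ is the law of the stable subordinator with Laplace exponent $\sqrt{2\mu}$.

Let $\varphi=\mathbb E[e^{-\mu A-\nu V}\mid C_\Theta^c]$. We have $\Theta=A+T(\ell)+A'$ and $B(\Theta)=-V+\ell-V'$. So (6) also equals $\frac34\varphi^2\sqrt{2q}/(\alpha-\nu)$, which gives $\varphi^2=2\sqrt{2q}/(2\alpha+\nu)$. Define

$$f(x,v)=\frac{\sqrt6}\pi\,v^{1/2}x^{-3/2}e^{-2v^2/x},\qquad x,v>0,$$

and $f=0$ elsewhere. This is $\sqrt{3/(\pi v)}$ times the density of the Brownian first passage time at $2v$. Hence

$$\iint e^{-(q+\mu)x-\nu v}f(x,v)\,dx\,dv=\sqrt{3/(2\alpha+\nu)}.$$

It follows that $(A,V)$ has conditional density $(2\sqrt{2q}/3)^{1/2}e^{-qx}f(x,v)$.

**Step 4: a fixed interval.** Multiply the three laws together and by $3/4$. The constants and exponentials combine to $qe^{-q\Theta}$. So on an interval of length $t$, the law restricted to the nonconstant event is

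$$f(A,V)\,dA\,dV\;\;d\ell\,Q(dT)\;\;f\{t-A-T(\ell),V'\}\,dV'. \tag{8}$$

This holds for almost every $t$, and by scaling for every $t$.

The measure $d\ell\,Q(dT)$ disintegrates over $M=T(\ell)$ as $(2\pi M)^{-1/2}dM$ times the law of the inverse local time of a Brownian bridge of length $M$ [Revuz and Yor, 1999, chapters VI and XII]. Also, $\int f(x,v)dv\propto x^{-3/4}$, and under the normalized density $f(x,\cdot)$ the variable $4v^2/x$ is $\chi^2_{3/2}$. This proves (b). □

As a check, take $q=1/2$. Given $C_\Theta^c$, the rise $\ell$ is standard exponential and $V$ is gamma with shape $1/2$ and rate $2$. Hence $P\{\hat B(1)>0\}=\frac34\mathbb Ee^{-V}=\sqrt{3/8}$. This recovers the probability, found by Majumdar et al. [2010] through Airy integrals, that integrated Brownian motion attains its minimum before the final time.

## APPENDIX C. Proof of Theorem 2

**Step 1: existence.** Fix $\epsilon\in(0,1)$. For $a'<a\le\epsilon$, (F1) and (F3) give

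$$G_a\le G_{a'}\le\max\Big\{G_a,\ \max_{[0,a]}B\Big\}\quad\text{on }[a,1]. \tag{9}$$

Now $\int_a^\epsilon B(t)t^{-3}dt=\int_{1/\epsilon}^{1/a}uB(1/u)\,du$, and $uB(1/u)$ is a Brownian motion. This integral therefore has upper limit $+\infty$ as $a\downarrow0$. For some $a$, all averages over $[a,r]$ with $r\in[\epsilon,1]$ are then positive, so $G_a(\epsilon)>0$.

By (9), the restriction of $G_a$ to $[\epsilon,1]$ is eventually independent of $a$. Thus $G$ exists and is continuous, and $0<G(t)\le\max_{[0,t]}B$. In particular $G(0+)=0$, and $G$ has knots arbitrarily near zero.

**Step 2: a change of measure.** Call the *profile* of a fit the triple $(v,v',dm)$ consisting of its two end discrepancies, defined like $V$ and $V'$, and its Stieltjes measure. Let $(\tilde v,\tilde v',d\tilde m)$ be the profile of the unweighted fit of a Brownian path on $[-1/a,-1]$. Transform it by

$$v=a\tilde v,\qquad v'=\tilde v',\qquad m(t)=\int_a^tr\,d\tilde m(-1/r).$$

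We claim that the profile of $G_a$ has the law of this transformed profile, weighted by

$$\mathcal D=\exp\Big(\frac{v^2}{2a}-\frac{v'^2}2\Big)\prod_{\text{plateaus }[s,t]\text{ of }m}\frac{s+t}{2\sqrt{st}}. \tag{10}$$

Choose $a=t_0<\dots<t_n=1$ so that the points $-1/t_i$ have equal spacing $\delta$. Then $\Delta t_i=t_i-t_{i-1}=\delta t_{i-1}t_i$. The weights $\delta/t_i$ at the points $t_i$ converge weakly to $t^{-3}dt$.

We work with vectors modulo constants. Write $y=\tilde m+\tilde\rho$ as its unweighted fit plus residual. Define $x=m+\rho$ by

$$\rho_i=t_i\tilde\rho_i,\qquad\Delta m_i=\sqrt{t_{i-1}t_i}\,\Delta\tilde m_i.$$

By (F2), $m$ is the fit of $x$ for the weights $1/t_i$. The construction can be reversed, so $y\mapsto x$ is a bijection. It is linear on each cone of vectors with prescribed blocks.

To compute its Jacobian, consider a block whose grid points run from $s$ to $t$. Passing from its coordinates to its increments and any weighted mean preserves volume. Multiplication by $(t_i)$ has determinant $\prod t_i$, and the weighted mean of the image is the original mean divided by the average of the $1/t_i$. That average is $(s+t)/(2st)$, because the $1/t_i$ are equally spaced. The map on the increments of centered vectors thus has determinant

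$$\frac{s+t}{2st}\prod t_i=\frac{s+t}{2\sqrt{st}}\prod_{\text{increments in the block}}\sqrt{t_{i-1}t_i}.$$

Each gap between blocks contributes its own factor $\sqrt{t_{i-1}t_i}$. These square roots cancel the ratio of the Gaussian normalizing constants for increments of variances $\Delta t_i$ and $\delta$.

For the exponents, use the identity

$$\frac{(\Delta\rho_i)^2}{\Delta t_i}-\frac{(\Delta\tilde\rho_i)^2}\delta=\frac{\rho_i^2}{t_i}-\frac{\rho_{i-1}^2}{t_{i-1}}.$$

Since $(\Delta m_i)^2/\Delta t_i=(\Delta\tilde m_i)^2/\delta$, it gives

$$\sum\frac{(\Delta x_i)^2}{\Delta t_i}-\sum\frac{(\Delta y_i)^2}\delta=\rho_n^2-\frac{\rho_0^2}a+\varepsilon_n,$$

where

$$\varepsilon_n=\frac2\delta\sum\Delta\tilde m_i\Big\{\tilde\rho_i\big(\sqrt{t_i/t_{i-1}}-1\big)+\tilde\rho_{i-1}\big(1-\sqrt{t_{i-1}/t_i}\big)\Big\}.$$

Both inner parentheses lie in $[0,\delta/2]$. Where $\Delta\tilde m_i>0$, (F2) gives $|\tilde\rho_i|+|\tilde\rho_{i-1}|\le\Delta y_i$. Hence $|\varepsilon_n|\le\mathrm{osc}(y)\max_i|\Delta y_i|$, where osc is the maximum minus the minimum.

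We have proved the discrete claim exactly, with a density $\mathcal D_n$ equal to the discrete form of (10) times $e^{-\varepsilon_n/2}$. Let $y$ sample a Brownian path. Then $\varepsilon_n\to0$. Lemma 1 and the bound

$$0\le\log\frac{s+t}{2\sqrt{st}}\le\frac{(t-s)^2}{8a^2}$$

show that $\mathcal D_n\to\mathcal D$ almost surely.

If $\mathrm{osc}(x)\le K$, then $\mathrm{osc}(y)\le3K/a$, and $\mathcal D_n\le C_{K,a}$ for a constant independent of $n$. The discrete claim therefore gives

$$\mathbb E[\mathcal D_n;\mathcal D_n>C_{K,a}]\le P(\mathrm{osc}_{[a,1]}B>K).$$

So the $\mathcal D_n$ are uniformly integrable. The profiles on both sides converge by Lemma 1, which proves the claim.

**Step 3: the middle of the fit.** Insert (8) into (10), on the nonconstant event. From now on $[a,s]$ denotes the first plateau and $[t,1]$ the last. The knots between them are traced by $1/Z(x)$, where $Z(x)=1/s-T(x)$ and $0\le x\le\ell$.

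Apply the time change $dr=Z^{-1/2}dx$ of Lamperti [1972]. Put $\eta_r=-\log(sZ)$, killed when $Z$ jumps below zero. Under $Q$, jumps of $T$ exceed $h$ at rate $\sqrt{2/(\pi h)}$. In the new clock, jumps of $\eta$ exceeding $y$, with death included, therefore have the deterministic rate

$$\sqrt{2/\pi}\,(1-e^{-y})^{-1/2}.$$

So $\eta$ is a killed driftless subordinator. The corresponding rate for $\xi$ is

$$\{\pi\sinh(y/2)\}^{-1/2}=\sqrt{2/\pi}\,e^{-y/4}(1-e^{-y})^{-1/2}.$$

Differentiation shows that the Lévy density of $\xi$ is $e^{y/4}\cosh(y/2)$ times that of $\eta$. The difference of the two displayed rates tends to zero as $y\downarrow0$, so the excess jump intensity of $\xi$ has total mass equal to the killing rate of $\eta$. By the exponential formula for Poisson processes, the law of $\xi$ on $[0,\bar r]$ has density

$$I\{\eta\text{ is alive at }\bar r\}\;e^{\eta_{\bar r}/4}\prod_{r\le\bar r}\cosh(\Delta\eta_r/2)$$

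with respect to the law of $\eta$.

The last product is exactly the contribution of the middle plateaus to (10). We may thus absorb it by replacing $\eta$ with $\xi$ and multiplying by $(s/t)^{1/4}$. Here $\bar r$ is the clock value at $\ell$, so that $t=se^{\xi_{\bar r}}$ and $d\ell=t^{-1/2}d\bar r$. At the knot $1/Z$, the transformed fit rises by $dm=Z^{-1}dx=(1/Z)^{1/2}dr$.

**Step 4: the two ends.** For $4+cx>0$,

$$\int_0^\infty f(x,v)e^{-cv^2/2}\,dv\propto\{x(4+cx)\}^{-3/4}.$$

For the first plateau, take $x=1/a-1/s$ and $c=-a$, and note that $dx=ds/s^2$. Up to an absolute constant, its factors are

$$s^{-2}s^{1/4}\,\frac{a+s}{\sqrt{as}}\Big\{\frac{(s-a)(3s+a)}{as^2}\Big\}^{-3/4}ds=J\{\log(s/a)\}\,\frac{ds}s,$$

where

$$J(y)=e^{-y/4}(1+e^{-y})\{(1-e^{-y})(3+e^{-y})\}^{-3/4}\,I\{y>0\}.$$

For the last plateau, take $x=1/t-1$ and $c=1$. Its factors are

$$t^{-1/2}t^{-1/4}\,\frac{1+t}{\sqrt t}\Big\{\frac{(1-t)(1+3t)}{t^2}\Big\}^{-3/4}\propto t\,p(t).$$

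Change variables from $s$ to $t$, using $ds/s=dt/t$. Then reverse the increments of $\xi$ on $[0,\bar r]$, which preserves its law. On the nonconstant event, the fit $G_a$ is now described by the measure

$$C\,p(t)\,dt\;P(d\xi)\;J\{\log(t/a)-\xi_{\bar r}\}\,d\bar r, \tag{11}$$

with $C$ independent of $a$. In this description, $dG_a$ is the image of $R_r^{1/2}dr$ on $[0,\bar r]$ under $r\mapsto R_r=te^{-\xi_r}$.

**Step 5: letting $a\downarrow0$.** Let $G^*$ be the right side of (3). That $p$ is a probability density is checked directly in step 6. Let $F$ be a bounded measurable functional of the restriction of a measure to $[\epsilon,1]$. Let $E_a$ be the event that $G_a$ has a knot below $\epsilon$, and let $\tau=\inf\{r:R_r<\epsilon\}$.

Under (11), $E_a$ is $\{\bar r>\tau\}$ up to a null set. The strong Markov property gives

$$\mathbb E[F(dG_a);E_a]=\mathbb E\big[F(dG^*)\,H\{\log(R_\tau/a)\}\big],\qquad H(y)=C\,\mathbb E\int_0^\infty J(y-\xi_r)\,dr. \tag{12}$$

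Average (12) over $\log(1/a)\in[K,K+1]$. This replaces $J$ by $\int_0^1J(\cdot+x)dx$, which is continuous, vanishes below $-1$ and decays exponentially. It is therefore directly Riemann integrable. The subordinator $\xi$ is nonlattice with finite mean. By the key renewal theorem, the averaged $H$ is bounded and tends to a constant $C'$ at infinity.

Let $K\to\infty$. By step 1, the left side of (12) tends to $\mathbb EF(dG)$. Hence $\mathbb EF(dG)=C'\,\mathbb EF(dG^*)$, and $F=1$ gives $C'=1$. Since $\epsilon$ is arbitrary and $G(0+)=0$, this proves (3).

**Step 6: marginal laws.** For $z=9s(1-s)/(1+3s)$ we have

$$1-z=\frac{(1-3s)^2}{1+3s},\qquad\frac{dz}{ds}=\frac{9(1+s)(1-3s)}{(1+3s)^2}.$$

On each of $(0,1/3)$ and $(1/3,1)$, the measure $p(s)ds$ thus maps to one half of the Beta$(1/4,1/2)$ law. So $p$ has mass one and median $1/3$. The two preimages of $z$ have average $1/2-z/6$, and $\mathbb Ez=1/3$. Hence $\mathbb ES=4/9$.

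Finally, $G^*(1)=\sqrt S\,\mathcal I$ with $\mathcal I=\int_0^\infty e^{-\xi_r/2}dr$. A beta integral gives the Laplace exponent of $\xi$ as

$$\psi(\mu)=\sqrt2\,\mu\,\frac{\Gamma(\mu+1/4)}{\Gamma(\mu+3/4)}.$$

The moment formula for exponential functionals of subordinators [Bertoin and Yor, 2005] gives

$$\mathbb E\,\mathcal I^k=\frac{k!}{\prod_{j=1}^k\psi(j/2)}=2^{k/2}\,\frac{\Gamma(k/2+3/4)}{\Gamma(3/4)}.$$

These moments identify $\mathcal I^2$ as $\chi^2_{3/2}$. □

## APPENDIX D. Proof of Theorem 1

**Step 1: the sieve converges to Brownian motion.** Put $\Sigma_k=\sum_{|i-j|\le k}D_iD_j$ and $\Sigma_{-1}=0$. An increment $\Sigma_{k+h}-\Sigma_k$ is a quadratic form whose symmetric zero-one matrix has row sums at most $2h$. We show that its $r$th cumulant is $O(nh^{r-1})$.

The product formula for cumulants [Brillinger, 1981, Theorem 2.3.2] expresses it as a sum over indecomposable partitions of $r$ pairs of indices, each cell contributing a cumulant of the $D_i$. Singletons contribute zero, so there are at most $r$ cells. The pairs connect these cells. Keep the matrix entries along a spanning tree and bound the others by one. Once the index differences within cells are fixed, the first cell has at most $n$ positions and each further cell at most $2h$. Assumption 1 bounds the sum over the differences.

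The same argument applies to joint cumulants. Those of $\Sigma_k/\sqrt{nL}$ of order $r\ge3$ are thus $O\{(L/n)^{r/2-1}\}$ and vanish in the limit. For the second order,

$$\mathrm{Cov}(\Sigma_k,\Sigma_{k'})=2\sum_{g,g'}\gamma_g\gamma_{g'}\,\#\{(i,j):|i-j|\le k,\ |i+g-j-g'|\le k'\}+O(n),$$

where $i$, $j$, $i+g$ and $j+g'$ lie in $\{1,\dots,n\}$. If $k/L\to t$ and $k'/L\to t'$, dominated convergence shows that this covariance divided by $nL$ tends to $4\sigma_0^4\min(t,t')$. The fourth central moment of a normalized increment is $O\{(nh^3+n^2h^2)/(nL)^2\}=O\{(h/L)^2\}$, which gives tightness.

The bias is

$$\sigma_0^2-\mathbb E\Sigma_k/n=\sum_{|g|>k}\gamma_g+\frac1n\sum_{|g|\le k}|g|\gamma_g\ge0.$$

By assumptions 2–4, we can therefore write

$$Y_n(k/L):=\sqrt{\frac nL}\,\frac{\sigma_n^2(k)-\sigma_0^2}{2\sigma_0^2}=Z_n(k/L)-b_n(k/L),$$

where $Z_n\Rightarrow B$ in the uniform norm, and $b_n\ge0$ is deterministic and tends to zero uniformly on each $[\epsilon,1]$. By Skorokhod representation, assume $Z_n\to B$ almost surely. The estimators are equivariant under increasing affine maps, so we may compute them from $Y_n$.

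**Step 2: the plateaus converge.** In case (a), fix $\epsilon>0$. Choose a rational $a<\epsilon$ with $G_a=G$ on $[\epsilon,1]$ and $\max_{[0,a]}B<G(\epsilon)$. By (2) and Lemma 1, $\hat Y_n^a$ and its knots converge to $G_a$ and its knots.

Since $b_n\ge0$, (F1) bounds $\hat Y_n$ at the first grid point of $[a,1]$ by $\max_{[0,a]}B+o(1)$. By (F3), $\hat Y_n=\hat Y_n^a$ on $[\epsilon,1]$ eventually. Thus $\hat Y_n\to G$ locally uniformly on $(0,1]$, and the knot sets converge once $0$ is adjoined. In particular, the last knot converges.

In case (b), choose grid points $\epsilon_n\to0$ with $\max_{[\epsilon_n,1]}b_n\to0$. Lemma 1 applies both to $Z_n$ and to $Y_n$ restricted to $[\epsilon_n,1]$. On that interval $\hat Y_n^{\epsilon_n}\le\hat Y_n\le\hat Z_n$. By (F3), every knot of $\hat Y_n$ beyond $\epsilon_n$ is a knot of $\hat Y_n^{\epsilon_n}$. So the fits converge to $\hat B$ locally uniformly on $(0,1]$, and the knot sets converge once $0$ is adjoined.

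Neither limit has two plateaus of equal length. Indeed, the Lévy measures in (3) and (8) have no atoms, so by the compensation formula no jump reproduces an earlier plateau length. The end lengths have densities. In (8) we apply this before fixing the total length and then use scaling.

The endpoints and level of the longest discrete plateau therefore converge to those of the longest limiting plateau. This proves the step-based statements. In case (a) that plateau starts at a positive knot, where $B=G$ by Lemma 1. This proves the sample-based statement.

**Step 3: the mode.** The empirical law $P_n$ of the fitted values converges weakly to the image $P_\infty$ of Lebesgue measure under the limiting fit. The unique largest atom of $P_\infty$ is at the level of the longest plateau. Call its mass $\pi_1$.

The interquartile range of $P_n$ is bounded, so the bandwidth $h_n$ tends to zero. The mode maximizes

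$$K_n(x)=\int e^{-(x-y)^2/(2h_n^2)}\,P_n(dy),$$

read as $P_n\{x\}$ when $h_n=0$. By step 2, $\max K_n\ge\pi_1-o(1)$. On the other hand, if $x_n\to x\in[-\infty,\infty]$ along a subsequence, weak convergence gives $\limsup K_n(x_n)\le P_\infty\{x\}$. Every limit point of the modes is therefore the largest atom.

**Step 4: properties of the limits.** Theorem 2 gives $0<\Xi\le G(1)$, and hence $\mathbb E\,\Xi^2\le2/3$. The Brownian motion $B(1)-B(1-t)$ has unweighted fit $B(1)-\hat B(1-t)$. So $\Xi_0$ and $B(1)-\Xi_0$ have the same law. Since $|\Xi_0|\le\max|B|$ is integrable, $\mathbb E\,\Xi_0=0$. □

## References

J Bertoin. The inviscid Burgers equation with Brownian initial velocity. *Communications in Mathematical Physics*, 193:397–406, 1998.

J Bertoin and M Yor. Exponential functionals of Lévy processes. *Probability Surveys*, 2:191–212, 2005.

J Bertoin, C Giraud, and Y Isozaki. Statistics of a flux in Burgers turbulence with one-sided Brownian initial data. *Communications in Mathematical Physics*, 224:551–564, 2001.

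DR Brillinger. *Time Series: Data Analysis and Theory*. Holden-Day, San Francisco, 1981.

MM Davies and MJ van der Laan. Sieve Plateau variance estimators: a new approach to confidence interval estimation for dependent data. U.C. Berkeley Division of Biostatistics Working Paper 322, 2014.

Y Isozaki. On some laws of iterated logarithm for Burgers turbulence with Brownian initial data based on the concave majorant. *Osaka Journal of Mathematics*, 43:239–261, 2006.

E Jacob. Excursions of the integral of the Brownian motion. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 46:869–887, 2010. arXiv:0901.3464.

J Lamperti. Semi-stable Markov processes. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 22:205–225, 1972.

SN Majumdar, A Rosso, and A Zoia. Time to reach the maximum for a random acceleration process. *Journal of Physics A*, 43:115001, 2010.

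HP McKean. A winding problem for a resonator driven by a white noise. *Journal of Mathematics of Kyoto University*, 2:227–235, 1963.

D Revuz and M Yor. *Continuous Martingales and Brownian Motion*. Springer, Berlin, third edition, 1999.

T Robertson, FT Wright, and RL Dykstra. *Order Restricted Statistical Inference*. Wiley, New York, 1988.

BW Silverman. *Density Estimation for Statistics and Data Analysis*. Chapman and Hall, London, 1986.

YG Sinai. Statistics of shocks in solutions of inviscid Burgers equation. *Communications in Mathematical Physics*, 148:601–621, 1992.

JA Soloff, A Guntuboyina, and J Pitman. Distribution-free properties of isotonic regression. *Electronic Journal of Statistics*, 13:3243–3253, 2019.

P Valageas. Ballistic aggregation for one-sided Brownian initial velocity. *Physica A*, 388:1031–1045, 2009.

V Vysotsky. On the probability that integrated random walks stay positive. *Stochastic Processes and their Applications*, 120:1178–1193, 2010.

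M Winkel. Limit clusters in the inviscid Burgers turbulence with certain random initial velocities. *Journal of Statistical Physics*, 107:893–917, 2002.
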